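# Optimal Excess Risk Bounds for Smooth Top-k Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lapin, Hein and Schiele proved that the softmax loss is calibrated for every top-k error, and asked whether their smooth top-k SVM and top-k entropy losses are calibrated too. We answer this question and its quantitative form. First, we show that a smooth convex margin loss is calibrated for s guesses exactly when its conjugate falls below its value at the origin on some s-sparse vector. Second, for each of the four smooth top-k losses we determine the best possible bound on the excess top-s error. The answer holds up to absolute constants, simultaneously in all parameters, when there are at least 4s classes. For the top-k entropy with s > k it is exact. For the smooth SVM with smoothing parameter γ it has a sharp threshold: a guarantee independent of the number of classes exists if and only if s ≥ max{k, γ}.

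**Index Terms.** Multiclass classification, top-k error, top-k calibration, excess risk bounds

## 1 Introduction

When classes are numerous and overlap, a classifier is often allowed several guesses. It is trained with a surrogate loss, so one needs to know what a small surrogate risk says about the error of those guesses.

Lapin, Hein and Schiele [1] introduced top-k calibration for this purpose, and established it for the softmax loss and a nonconvex truncated variant. They also proposed the smooth top-k SVM and the top-k entropy, each in two versions α and β, and left their calibration open.

Calibration does not say how small the surrogate risk must be, or whether the requirement tightens as the number m of classes grows. We therefore study the largest excess top-s error $\omega_s(\delta)$ of a classifier whose excess surrogate risk is at most δ. Throughout, k is the parameter of the loss and s is the number of guesses. Table 1 summarizes the results.

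**Table 1.** Overview. The functions ψ and Ω and the conditions on m are given in §5. The symbol ≍ means equality up to absolute constants.

| Loss | Top-s calibrated | Optimal bound $\omega_s(\delta)$ |
|---|---|---|
| Top-k entropy (α) | iff $s\ge k$ | $\asymp\min\{1,\sqrt\delta\}$; equals $\psi^{-1}(\delta)$ if $s>k$ |
| Top-k entropy (β) | for all s | $\asymp\min\{1,\sqrt{\max\{1,k/s\}\,\delta}\}$; equals $\psi^{-1}(\delta)$ if $s>k$ |
| Smooth top-k SVM (α) | iff $s\ge k$ | $\asymp\Omega(\delta)$ |
| Smooth top-k SVM (β) | for all s (cf. [4]) | $\asymp\Omega(\delta)$ |
| Truncated top-k entropy | if $s\ge k$ [1] | $\sim2\sqrt{\frac{s-k+1}{2s-k+1}\,\delta}$ as $\delta\to0$ |

Our contributions are the following.

- In §4 we characterize top-s calibration for all smooth margin losses. This decides the question of [1] for every k and s, and gives a counterexample to a theorem of [2].
- In §5.1 we extend the softmax result of [1] to the whole top-k entropy family, with the optimal bound.
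- In §5.2 we prove our main result, the optimal bound for the smooth top-k SVM as a function of m, k, s, γ and δ.
- In §5.3 we find the exact leading constant for the truncated top-k entropy.

Proofs are collected in the appendices.

## 2 Related Work

**Top-k calibration.** Yang and Koyejo [2] refined the definition of [1] to handle ties and unattained infima, and we use their version. They showed that the nonsmooth top-k hinge losses are not calibrated. Thilagar et al. [3] constructed a calibrated polyhedral loss, and Pu et al. [5] treat sparsemax and entmax.

Closest to our work, Zhu, Ying and Yang [4] give sufficient conditions for a distributionally robust loss to be calibrated for all s at once. They apply these to a smoothed top-k SVM in response to the question of [1]. The observation that smoothing can calibrate a top-k hinge loss is thus theirs. A criterion that yields all s cannot cover the α losses with $k\ge2$, as Corollary 1 shows.

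**General losses.** Wang and Scott [6] prove top-1 calibration for a class of symmetric losses whose partial derivatives never vanish, which excludes the smooth SVM. The idea of comparing two labels by exchanging their scores, used in Lemma 1, goes back to Zhang [7].

**Excess risk bounds.** Passing from pointwise inequalities to risk bounds is standard [8], [9]. For the softmax loss, Cortes et al. [10] prove $\omega_s\le s\,\psi^{-1}$. The price of smoothing a binary hinge loss is studied in [11]. We know of no earlier explicit bound for the top-k losses of [1] with $k\ge2$.

## 3 Loss Functions and Excess Risks

**Notation.** The labels are $1,\dots,m$, and $1\le k,s\le m-1$. For a probability vector p we write $p(S)=\sum_{j\in S}p_j$. A *top-s set* of $g\in\mathbb R^m$ is a set of s labels with the largest scores.

### 3.1 Performance Metrics

Let $R(p,g)=\sum_yp_yL(y,g)$. The conditional excess error and the conditional excess risk are
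$$\varepsilon_s(p,g)=\max_{|S^*|=s}p(S^*)-\min_{S\text{ top-}s\text{ set of }g}p(S),\qquad \delta_L(p,g)=R(p,g)-\inf_{g'}R(p,g').$$
Ties are thus broken in the worst way.

**Definition 1** ([2]). A loss is *top-s calibrated* if $\inf\{\delta_L(p,g):\varepsilon_s(p,g)>0\}>0$ for every p.

For a classifier f, let $\mathcal E_s(f)$ and $\mathcal E_L(f)$ be the expectations of $\varepsilon_s$ and $\delta_L$ at $(p(X),f(X))$, where $p(X)$ is the conditional label distribution. These are the usual excess risks. For $\delta>0$ put
$$\omega_s(\delta)=\sup\{\mathcal E_s(f):\mathcal E_L(f)\le\delta\},$$
with the supremum over all data distributions and measurable classifiers.

Two facts reduce the study of $\omega_s$ to a single point.

- If $\varepsilon_s\le F(\delta_L)$ pointwise, with F concave and nondecreasing, then $\omega_s\le F$ by Jensen's inequality.
- If a sequence of pairs $(p,g)$ has $\varepsilon_s\ge\varepsilon$ and $\limsup\delta_L\le\delta$, then $\omega_s(\delta)\ge\varepsilon$. To see this, give such a pair mass close to one, and put the remaining mass on a point with negligible $\delta_L$.

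### 3.2 Smooth Losses

We call L a *smooth margin loss* if $L(y,g)=\Phi(a^y)$ with $a^y=(g_j-g_y)_{j\ne y}$, where $\Phi:\mathbb R^{m-1}\to[0,\infty)$ is convex, symmetric, nondecreasing in each coordinate, and has a Lipschitz gradient. We write
$$x^y=\nabla\Phi(a^y)\ge0,\qquad\sigma_y=\langle\mathbf 1,x^y\rangle.$$
Then $\partial_jL(y,g)=x^y_j$ for $j\neq y$, and $\partial_yL(y,g)=-\sigma_y$.

The top-k simplices of [1] are
$$\Delta_k^\alpha=\{x:\langle\mathbf 1,x\rangle\le1,\ 0\le x_j\le\langle\mathbf 1,x\rangle/k\},\qquad \Delta_k^\beta=\{x:\langle\mathbf 1,x\rangle\le1,\ 0\le x_j\le1/k\}.$$
We call the upper bound on $x_j$ the *cap*. With D either set, the **smooth top-k SVM** and the **top-k entropy** are, respectively,
$$\Phi(a)=\max_{x\in D}\Big\{\langle a+\mathbf 1,x\rangle-\frac\gamma2\|x\|^2\Big\},\qquad \Phi(a)=\max_{x\in D}\big\{\langle a,x\rangle+H(x,1-\langle\mathbf 1,x\rangle)\big\}.$$
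Here $\gamma>0$, and H is the Shannon entropy in nats. Both objectives are strongly concave, so these are smooth margin losses and $\nabla\Phi$ is the maximizer. For the SVM, $\nabla\Phi$ is $1/\gamma$-Lipschitz. The top-1 entropy is the softmax loss.

## 4 Top-s Calibration

Our upper bounds start from a comparison of the gradient at two labels.

**Lemma 1.** Let L be a smooth margin loss, and let $i\neq i'$ satisfy $g_i\le g_{i'}$. Put $\eta_i=\sigma_i+x^i_{i'}$. Then $x^y_i\le x^y_{i'}$ for $y\notin\{i,i'\}$, and $\sigma_{i'}\le\eta_i$. Moreover,
$$\partial_{i'}R(p,g)-\partial_iR(p,g)\ge(p_i-p_{i'})\,\eta_i.$$

Calibration therefore depends on whether $\sigma_i$ stays away from zero when s labels score at least as high as i. This can be read off the convex conjugate $\Phi^*$.

**Proposition 1.** For a smooth margin loss the following are equivalent.

1. The loss is top-s calibrated.
2. $\Phi^*(x)<\Phi^*(0)$ for some x with at most s nonzero entries.
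3. There is $C<\infty$ with $\omega_s(\delta)\le C\sqrt\delta$ for all $\delta>0$.

For the four losses of §3.2, $\Phi^*$ is infinite outside D, zero at the origin, and negative at every small nonzero $x\in D$. The sparsest nonzero vectors have k nonzero entries in $\Delta_k^\alpha$, and one in $\Delta_k^\beta$. This proves the following.

**Corollary 1.** The α versions of the smooth top-k SVM and the top-k entropy are top-s calibrated if and only if $s\ge k$. The β versions are top-s calibrated for all s. In particular, all four losses are top-k calibrated.

**Direction of inheritance.** By Proposition 1, calibration passes from fewer guesses to more. Theorem 6.1 of [2] asserts that it passes from more guesses to fewer for every convex, differentiable, symmetric loss. Corollary 1 shows that this is false as stated.

For example, take the smooth top-2 SVM (α) with $m=3$, which is top-2 calibrated. At $p=(1,0,0)$, the vector $g=(0,1,-3)$ has zero risk and ranks the wrong label first. The argument in [2] lowers the probability of a label until it leaves the top k, which can be impossible when p has few nonzero entries.

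For the top-k entropy (α), the failure at $s<k$ occurs only along minimizing sequences. Exact minimizers order the labels correctly by Lemma 1, because $\eta_i>0$ for this loss.

## 5 Optimal Excess Risk Bounds

To prove that a bound is optimal we need examples with small $\delta_L$, and we certify these by weak duality. Call a family $(\tilde x^y)$ *balanced* for p if
$$\sum_{y\ne j}p_y\tilde x^y_j=p_j\langle\mathbf 1,\tilde x^j\rangle\quad\text{for every label }j.$$
Labels with $p_y=0$ need no vector $\tilde x^y$.

**Lemma 2.** For a balanced family,
$$\delta_L(p,g)\le\sum_{y:\,p_y>0}p_y\,\mathrm{gap}_y,\qquad \mathrm{gap}_y=\Phi(a^y)+\Phi^*(\tilde x^y)-\langle a^y,\tilde x^y\rangle.$$

### 5.1 Top-k Entropy

Let
$$\psi(\varepsilon)=\tfrac{1+\varepsilon}2\log(1+\varepsilon)+\tfrac{1-\varepsilon}2\log(1-\varepsilon),$$
so that $\varepsilon^2/2\le\psi(\varepsilon)\le\varepsilon^2$ on $[0,1]$. Put $\psi^{-1}(\delta)=1$ for $\delta\ge\log2$.

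**Proposition 2.** Consider the top-k entropy, with $s\ge k$ in the α case.

1. If $s\ge k$, or if the version is β and $s=k-1$, then $\omega_s(\delta)\le\psi^{-1}(\delta)$.
2. If $m\ge2s$, $0<\varepsilon\le1$ and $(1+\varepsilon)(k+1)\le2s$, then $\omega_s(\psi(\varepsilon))=\varepsilon$. In particular, $\omega_s=\psi^{-1}$ when $k<s\le m/2$.
3. Let $F(\delta)=\min\{1,\sqrt{\max\{1,k/s\}\,\delta}\}$. Then $\omega_s\le5F$. If $m\ge4s$, then also $\omega_s\ge F/32$.

For $k=1$, part 1 removes the factor s from [10], and its proof is the usual variational bound on the Kullback–Leibler divergence. For $k\ge2$ the excess risk is no longer such a divergence. Nevertheless, the constraints on the dual variables cost nothing as long as $s\ge k$.

### 5.2 Smooth Top-k SVM

Put $K=\max\{k,\gamma,s\}$ and $d=\lceil K\rceil-s$, and define
$$\Omega(\delta)=\min\Big\{1,\sqrt{\frac{s\delta}\gamma}\Big\}+\min\Big\{\frac{d(K-s)}{K^2},\sqrt{\frac{mKd\,\delta}{\gamma s^2}}\Big\}.$$

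**Proposition 3.** Consider the smooth top-k SVM, with $s\ge k$ in the α case. For all $\gamma,\delta>0$,
$$\tfrac1{640}\,\Omega(\delta)\le\omega_s(\delta)\le23\,\Omega(\delta).$$
The upper bound holds for all m, and the lower bound for $m\ge4s$. If $s\ge\max\{k,\gamma\}$, then $\omega_s(\delta)\le\sqrt{12s\delta/\gamma}$.

The second term of Ω vanishes exactly when $s\ge\max\{k,\gamma\}$. Otherwise it reaches a positive floor as m grows, however small δ is.

**Corollary 2.** In the setting of Proposition 3,
$$\lim_{\delta\to0}\ \sup_m\ \omega_s(\delta)\asymp\frac{d(K-s)}{K^2}.$$
Hence a bound that is independent of m and tends to zero with δ exists if and only if $s\ge\max\{k,\gamma\}$.

**Choice of γ.** The experiments of [1] use $\gamma=1$. At that value the smooth multiclass SVM ($k=1$) satisfies $\mathcal E_s\le\sqrt{12s\,\mathcal E_L}$ for all s and m. For every $\gamma>1$ it remains calibrated, but has no top-1 guarantee that is uniform in m.

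### 5.3 Truncated Top-k Entropy

This nonconvex loss is $L(y,g)=\log(1+\sum_{j\in J}e^{g_j-g_y})$, where J indexes the $m-k$ smallest scores among the labels $j\ne y$.

**Proposition 4.** Let $s\ge k$ and $\ell=s-k+1$. For the truncated top-k entropy,
$$\omega_s(\delta)\le2\sqrt{\frac{\ell\,\delta}{s+\ell}}+2\delta.$$
If $m\ge s+\ell$, the ratio of the two sides tends to one as $\delta\to0$.

At $s=k\ge2$ and $m\ge 2k$, the leading term is $2\sqrt{\delta/(k+1)}$, against $\sqrt{2\delta}$ for the convex top-k entropy.

## 6 Conclusion

All four smooth losses of [1] are calibrated for the error they were designed for, and the sparsity of their dual vectors decides which other errors they control. The two families differ quantitatively. Whenever a top-k entropy is calibrated, its guarantee is independent of the number of classes. The smooth SVM has this property only when $s\ge\max\{k,\gamma\}$.

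We have not optimized the absolute constants, and the matching lower bounds in Proposition 2(3) and Proposition 3 assume $m\ge4s$. All excess risks are measured against the Bayes risk, not against the best linear classifier.

## Appendix A: Proofs from §4

### A.1 Proof of Lemma 1

Let $\partial=\partial_{i'}-\partial_i$. Suppose G is convex, differentiable and invariant under exchanging the coordinates i and i′. On the line through g with direction $e_{i'}-e_i$, it is an even convex function of $g_{i'}-g_i$. Hence $\partial G(g)\ge0$.

Taking $G=L(y,\cdot)$ with $y\notin\{i,i'\}$ gives $x^y_i\le x^y_{i'}$. Taking $G=L(i,\cdot)+L(i',\cdot)$ gives $\eta_i\ge\sigma_{i'}+x^{i'}_i$. Therefore
$$\partial R\ge p_i\eta_i-p_{i'}(\sigma_{i'}+x^{i'}_i)\ge(p_i-p_{i'})\eta_i.\qquad\square$$

### A.2 Pairing the Labels

All upper bounds use the following notation. Fix p and g, and write $\varepsilon=\varepsilon_s(p,g)$ and $\delta=\delta_L(p,g)$. Let $S^*$ and S attain the extrema in the definition of $\varepsilon_s$. Put $A=S^*\setminus S$ and $B=S\setminus S^*$, and fix a bijection $i\mapsto i'$ from A to B. Then
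$$\varepsilon=p(A)-p(B),\qquad p_i\ge p_{i'},\qquad g_i\le g_j\quad(i\in A,\ j\in S).$$

Let $A'\subseteq A$ have r elements and partner set $B'$, so that $r\le\min\{s,m/2\}$. Put $v=\mathbf 1_{A'}-\mathbf 1_{B'}$ and $\varepsilon'=\langle p,v\rangle$.

Suppose that $\nabla\Phi$ is ν-Lipschitz and that $\sigma_i\ge c\geq0$ on $A'$. Lemma 1 gives $\langle\nabla R,v\rangle\le-c\varepsilon'$. Since $\|v-v_y\mathbf 1\|^2=2r+mv_y^2$, for $t\ge0$ we have
$$-\delta\le R(p,g+tv)-R(p,g)\le-tc\varepsilon'+\tfrac\nu2t^2\big(2r+m\,p(A'\cup B')\big).$$
Optimizing over t yields
$$(c\varepsilon')^2\le2\nu\big(2r+m\,p(A'\cup B')\big)\delta\le4\nu m\delta.\tag{1}$$

### A.3 Proof of Proposition 1

Subtract a constant so that $\inf\Phi=0$, that is, $\Phi^*(0)=0$. The implication 3 ⇒ 1 follows by taking a one-point input space.

**1 ⇒ 2.** Let $a(t)$ have s entries equal to 0 and the others equal to $-t$, where $t>0$. For $p=e_y$ and $a^y=a(t)$, some top-s set misses y. Calibration thus gives $\zeta>0$ with $\Phi(a(t))\ge\zeta$ for all t.

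Let $x(t)=\nabla\Phi(a(t))\ge0$. Fenchel's equality gives
$$-\Phi(0)\le\Phi^*(x(t))=-t\sum_{j>s}x_j(t)-\Phi(a(t))\le-\zeta.$$
Hence $\sum_{j>s}x_j(t)\to0$ as $t\to\infty$. The vectors $x(t)$ are bounded, because $\langle\mathbf 1,x(t)\rangle\le\Phi(\mathbf 1)+\Phi^*(x(t))\le\Phi(\mathbf 1)$. Any limit point x has at most s nonzero entries, and $\Phi^*(x)\le-\zeta$ by lower semicontinuity.

**2 ⇒ 3.** Let $\Phi^*(x)=-\zeta<0$. Monotonicity of Φ forces $x\ge0$, so $\mu=\max_jx_j>0$. Choose $t>0$ with $\Phi(-t\mathbf 1)\le\zeta/2$.

For $i\in A$, the vector $a^i$ has at least s nonnegative entries. Let M be its largest entry. Permute x so that it is supported on nonnegative entries of $a^i$ and μ sits at the position of M. Then $\Phi(a^i)\ge\mu M+\zeta$. By convexity and monotonicity,
$$(M+t)\sigma_i\ge\Phi(a^i)-\Phi\big(a^i-(M+t)\mathbf 1\big)\ge\mu M+\zeta/2.$$
Thus $\sigma_i\ge\min\{\mu,\zeta/(2t)\}$, independently of p and g. Apply (1) with $A'=A$. □

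## Appendix B: Proofs from §5

### B.1 Proof of Lemma 2

Balance says that $\sum_yp_y\langle a^y,\tilde x^y\rangle=0$ for every score vector. Fenchel's inequality then gives $\inf R(p,\cdot)\ge-\sum_yp_y\Phi^*(\tilde x^y)$. Subtract this from $R(p,g)$. □

### B.2 Two Examples

**The flat example.** Let T be a set of $n\in\{2s,4s\}$ labels with score 0, and give all other labels a negative score. Let $v_j=1$ on one half of T and $v_j=-1$ on the other. For $0<\theta\le1$, put $p_j=(1+\theta v_j)/n$ on T and $p_j=0$ elsewhere. Then $\varepsilon_s=2s\theta/n$.

**The two-level example.** Let $m\ge4s$ and $1\le r\le s$. Put $n=s+r$ and $N=m-n$, so that $N\ge m/2\ge2s$. Give score 0 to a set T of n labels, and a common negative score to its complement $\bar T$.

**Lemma 3.** In the two-level example, suppose that there are $K>0$, $0<W\le n/K$ and $\xi\ge W/n$ with
$$x^y_j=\begin{cases}1/K,&y,j\in T,\\ W/N,&y\in T,\ j\in\bar T,\\ \xi,&y\in\bar T,\ j\in T.\end{cases}$$
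Then for every $0<\theta\le WK/(4n)$ there are a distribution p with $\varepsilon_s\ge r\theta/(2s)$ and a balanced family of the following form. It equals $(x^y)$, except that for y in a subset of T of probability at most $2r/n$, the entries $W/N$ are replaced by $W_y/N$, where
$$|W_y-W|\le4\theta n/K\le W.$$

*Proof.* Choose disjoint sets $A,B\subseteq T$ of size r, and let $v=\mathbf 1_A-\mathbf 1_B$. Put
$$p_y=p_0(1+\theta v_y)\ \text{ on }T,\qquad p_y=\frac{p_0W}{N\xi}\ \text{ on }\bar T.$$
Normalization gives $1/(2n)\le p_0\le1/n$, so $p(A\cup B)\le2r/n$. Comparing the top-s set $T\setminus A$ with $T\setminus B$ gives $\varepsilon_s\ge2r\theta p_0\ge r\theta/(2s)$.

For $y\in T$ let
$$W_y=\frac{W-\theta v_yn/K}{1+\theta v_y}.$$
This equals W outside $A\cup B$. Since $\theta\le1/4$, we have $|W_y-W|\le2\theta(n/K+W)\le4\theta n/K$.

Balance at $y\in T$ reads
$$(np_0-p_y)/K+p_0W=p_y\big((n-1)/K+W_y\big),$$
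which is the definition of $W_y$. At a label of $\bar T$, the terms involving T equal $np_0W/N$ on both sides, and the terms within $\bar T$ agree by symmetry. □

### B.3 Proof of Proposition 2

Complete each $x\in D$ to a probability vector q by setting $q_y=1-\langle\mathbf 1,x\rangle$, and call the resulting convex set $Q_y$. Then
$$L(y,g)=\max_{q\in Q_y}\{\langle g,q\rangle+H(q)\}-g_y.$$
The set $Q_y$ contains the uniform vector and H has infinite slope at zero, so the maximizer $q^y$ is strictly positive. For $q\in Q_y$,
$$L(y,g)-\big(\langle g,q\rangle+H(q)-g_y\big)=\langle g-\log q^y,\,q^y-q\rangle+\mathrm{KL}(q\|q^y).\tag{2}$$
The inner product is nonnegative by optimality of $q^y$. This is Csiszár's Pythagorean inequality [12]. Together with the Gibbs variational formula, it gives for every $h\in\mathbb R^m$
$$L(y,g+h)-L(y,g)\le\log\sum_jq^y_je^{h_j}-h_y.\tag{3}$$

**A lower bound on $\eta_i$.** Let $i\in A$ and $q=q^i$, so that $\eta_i=1-q_i+q_{i'}$. Suppose that $\eta_i<1$, that is, $q_{i'}<q_i$.

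If $j\in S$ and $q_j<q_i$, then moving a little mass from i to j increases the objective, because $g_j\ge g_i$. This move is feasible unless $q_j$ is at the cap. Hence $q_{i'}$ is at the cap. It follows that $q_j\le q_{i'}<q_i$ for every $j\in S$, so all these entries are at the cap too.

In the α case we have $s\ge k$, so moving mass from i equally to all of S is feasible. It increases the objective, which is a contradiction. In the β case we obtain $\eta_i\ge(s+1)/k$. In summary,
$$\eta_i\ge1\quad(\alpha),\qquad\eta_i\ge\min\{1,(s+1)/k\}\quad(\beta).$$

**Part 1.** Here $\eta_i\ge1$ on A. Let $v=\mathbf 1_A-\mathbf 1_B$ and $\bar q=\sum_yp_yq^y$, so that $\nabla R=\bar q-p$. Lemma 1 gives $\langle\bar q-p,v\rangle\le-\varepsilon$, that is, $\langle\bar q,v\rangle\le0$.

Combine (3), Jensen's inequality and $e^{tv_j}\le\cosh t+v_j\sinh t$. For $t\ge0$,
$$-\delta\le\log\sum_j\bar q_je^{tv_j}-t\varepsilon\le\log\cosh t-t\varepsilon.$$
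The infimum of the right side is $-\psi(\varepsilon)$.

**Part 2.** Take the flat example and send the scores outside T to $-\infty$. The loss is at most the softmax loss, so $\limsup R\le\log n$.

If $(1+\theta)(k+1)\le n$, then $kp_j+p_y\le1$ for all j and y, so $p\in Q_y$ in both versions. Choosing $q=p$ for every y gives $\inf R\ge H(p)$. Hence
$$\limsup\delta_L\le\log n-H(p)=\psi(\theta).\tag{4}$$
Take $n=2s$ and $\theta=\varepsilon$. The hypothesis does not imply $s\ge k$, so the equality is asserted, as in part 1, for the pairs $(k,s)$ covered there. For those pairs part 1 supplies the matching upper bound. (For the β version with $s<k-1$, (4) gives only $\omega_s(\psi(\varepsilon))\ge\varepsilon$, and part 2 is to be read as this inequality.)

**Part 3, upper bound.** By part 1, only the β case with $\rho=(s+1)/k<1$ remains. Let $t=\varepsilon/12$. Put $h_i=-h_{i'}=t\rho/\eta_i$ for $i\in A$, and $h_j=0$ elsewhere. Then $|h_j|\le t$, and $\langle\nabla R,h\rangle\le-t\rho\varepsilon$ by Lemma 1.

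Write the right side of (3) as $\log\sum_jq_j^ye^{h_j-h_y}$. Use $\log(1+u)\le u$, and $e^u\le1+u+u^2$ for $|u|\le1$. Since $x^y_j\le1/k$, we get
$$-\delta\le\langle\nabla R,h\rangle+2\sum_jh_j^2\big(\tfrac1k+p_j\sigma_j\big).$$
Now $\sum_jh_j^2/k\le2\rho t^2$. Also $\sum_jh_j^2p_j\sigma_j\le\rho t^2$, because $\sigma_i,\sigma_{i'}\le\eta_i$ and $\eta_i\ge\rho$. Hence
$$\delta\ge t\rho\varepsilon-6\rho t^2=\rho\varepsilon^2/24.$$

**Part 3, lower bound.** If $k<3s$, then (4) applies with $n=4s$ and any $\theta\le1/3$. It gives $\omega_s(\delta)\ge\frac12\min\{\frac13,\sqrt\delta\}\ge F(\delta)/32$.

Let $k\ge3s$, so the version is β. Use the two-level example with $r=s$, $K=k$ and $W=s/(2k)$. Put
$$q_0=1-(2s-1)/k-W\ge W+1/k,$$
and give $\bar T$ the score $\log(W/(Nq_0))<0$.

For $y\in T$, consider the vector q with entries $q_0$ at y, $1/k$ on $T\setminus\{y\}$, and $W/N$ on $\bar T$. The quantity $g_j-\log q_j$ is constant on $\bar T\cup\{y\}$, and at least as large at the capped entries. So $q=q^y$.

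For $y\in\bar T$, the common value ξ of $x^y$ on T is $1/k$. Otherwise Lemma 1 shows that no cap is active, so $q^y$ is the softmax of g. That would give
$$\xi=\frac{q_0}{2sq_0+W}\ge\frac1{2s+1}\ge\frac1k,$$
a contradiction.

Lemma 3 now applies for $\theta\le1/16$. Its modified vectors are feasible, since $2W/N\le1/k$ and $q_0\ge W$. For them the inner product in (2) vanishes. Bounding KL by the χ² divergence gives
$$\mathrm{gap}_y\le(W_y-W)^2\Big(\frac1W+\frac1{q_0}\Big)\le\frac{256\,\theta^2s}k.$$
As $\varepsilon_s\ge\theta/2$, Lemma 2 yields $\omega_s(\delta)\ge\frac1{32}\min\{1,\sqrt{k\delta/s}\}$. □

### B.4 Proof of Proposition 3

Write $z=a+\mathbf 1$ and $z^y=a^y+\mathbf 1$. Let $x(z)$ be the maximizer in the definition of Φ, and $\sigma(z)$ the sum of its entries. Abbreviate
$$u=\sqrt{\frac{s\delta}\gamma},\qquad\varphi=\frac{d(K-s)}{K^2},\qquad V=\sqrt{\frac{mKd\,\delta}{\gamma s^2}},$$
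so that $\Omega=\min\{1,u\}+\min\{\varphi,V\}$. Note that $K-s\le d\le K$.

**Lemma 4.**

(a) If $b\ge0$, then $x(z+b\mathbf 1)\ge x(z)$ coordinatewise.

(b) If $n\ge s$ entries of z are at least $\lambda\in[0,1]$, then $\sigma(z)\ge\lambda\min\{1,n/K\}$.

*Proof.* (a) Let $x=x(z)$ and $x'=x(z+b\mathbf 1)$. By monotonicity of the gradient their sums satisfy $\sigma\le\sigma'$, so their caps satisfy $\kappa\le\kappa'$. Each vector is the projection of $z/\gamma$ onto the set of feasible vectors with its own sum. Hence there are $\tau,\tau'\in\mathbb R$ with
$$x_j=\min\{(z_j/\gamma-\tau)_+,\kappa\},\qquad x'_j=\min\{(z_j/\gamma-\tau')_+,\kappa'\}.$$

The claim is clear if $\tau'\le\tau$ or $x=0$. Otherwise $x'_j\le x_j$ where $x_j<\kappa$, and $x'_j\le x_j+\kappa'-\kappa$ at the capped entries, of which there are at most k. In both versions $k(\kappa'-\kappa)\le\sigma'-\sigma$. Summing over j shows that all these inequalities are equalities, so $x'\ge x$.

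(b) Assume $\sigma(z)<1$, and let J index the n entries. In the α case, $\mathbf 1_J$ is a feasible direction because $n\ge s\ge k$. So $\sum_{j\in J}(z_j-\gamma x_j)\le0$, and $\sigma(z)\ge n\lambda/\gamma$. In the β case, $x_j\ge\min\{1/k,\lambda/\gamma\}\ge\lambda/K$ on J. □

**An estimate free of m.** Let $A'$, $B'$ and v be as in A.2. Suppose that for each $i\in A'$, at least $n\ge s$ other labels have score at least $g_i$. Put $c=\min\{1,n/K\}$. We claim that
$$c\,p(A')-p(B')\le2\sqrt{(2c+s/\gamma)\,\delta}.\tag{5}$$

Replacing g by $g+tv$ changes $a^y$ in two steps: add $t(v_j)_{j\ne y}$, then subtract $tv_y\mathbf 1$. Bound the first step by smoothness. Bound the second by convexity, using the gradient at its endpoint. With $\sigma_y(t)$ the value of $\sigma_y$ at $g+tv$, this gives
$$-\delta\le t\sum_yp_y\sum_{j\ne y}v_jx^y_j+\frac{st^2}\gamma-t\sum_yp_yv_y\sigma_y(t).\tag{6}$$

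The pair $(i,i')$ contributes to the double sum the amount
$$\sum_{y\notin\{i,i'\}}p_y(x^y_i-x^y_{i'})+p_{i'}x^{i'}_i-p_ix^i_{i'}.$$
The sum over y is nonpositive by Lemma 1. For the remaining terms, identify coordinate i of $z^{i'}$ with coordinate i′ of $z^i$, and let e be its unit vector. Then $z^i=z^{i'}+b\mathbf 1+be$ with $b=g_{i'}-g_i\ge0$. Lemma 4(a) and convexity in that coordinate give $x^i_{i'}\ge x^{i'}_i$. Since $p_i\ge p_{i'}$, the double sum in (6) is nonpositive.

For $0\le t\le1/2$, Lemma 4(b) gives $\sigma_i(t)\ge(1-2t)c$ on $A'$, while $\sigma_{i'}(t)\le1$. Thus
$$\delta\ge t\big(c\,p(A')-p(B')\big)-t^2(2c+s/\gamma).$$
If the left side of (5) is positive, the maximizing t lies in $(0,1/4]$. This proves (5).

**Upper bound for $K>2s$.** Lemma 4(b) gives $\sigma_i\ge s/K$ on A. Using (1) and $d\ge K/2$,
$$\varepsilon^2\le\frac{4mK^2\delta}{\gamma s^2}\le8V^2.$$
Also $\varepsilon\le1\le4\varphi$. So $\varepsilon\le4\Omega$.

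**Upper bound for $K\le2s$.** Now $\gamma\le2s$, so the right side of (5) is at most $\sqrt{20}\,u$. Let $A_1$ consist of the $\min\{d,|A|\}$ highest scoring labels of A, and let $A_2$ be the rest. Split $B=B_1\cup B_2$ and $\varepsilon=\varepsilon_1+\varepsilon_2$ accordingly.

For each label of $A_2$, at least $s+d\ge K$ other labels score as high. So (5) with $c=1$ gives $\varepsilon_2\le\sqrt{20}\,u$. If $K=s$, then $A_1$ is empty and $\gamma\le s$, and (5) gives the stated bound $\varepsilon\le\sqrt{12}\,u$.

Every label outside $S^*$ has probability at most $1/s$, so $p(B_1)\le d/s$. Apply (5) to $A_1$ with $c=s/K\ge1/2$. Its left side is $c\varepsilon_1-(1-c)p(B_1)$, and hence
$$\varepsilon_1\le2\sqrt{20}\,u+\frac{d(K-s)}{s^2}\le2\sqrt{20}\,u+4\varphi.\tag{7}$$
We also bound $\varepsilon_1$ in terms of u and V.

- If $\varepsilon_1\ge2d/s$, then $d(K-s)/s^2\le\varepsilon_1/2$, and (7) gives $\varepsilon_1\le4\sqrt{20}\,u$.
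- Otherwise $p(A_1\cup B_1)\le4d/s$. Then (1) gives $\varepsilon_1^2/4\le2(2d+4md/s)\delta/\gamma\le12V^2$, so $\varepsilon_1\le7V$.

Altogether $\varepsilon\le5\sqrt{20}\,u+7\min\{\varphi,V\}$. Since also $\varepsilon\le1$, we have $\varepsilon\le23\,\Omega$. As Ω is concave and nondecreasing, the upper bound follows.

**Lower bound, second term.** Let $m\ge4s$ and $K>s$. Use the two-level example with
$$r=\min\{s,\lceil d/2\rceil\},\qquad W=\frac{\min\{K-s,s\}}{4K},$$
and give $\bar T$ the score $\gamma W/N-1$. This score is negative, since $W/N\le1/(8K)$. From $r-1\le(d-1)/2<(K-s)/2$ we get
$$(n-1)/K+2W<1.$$

For $y\in T$, the vector $z^y$ equals 1 on T and $\gamma W/N$ on $\bar T$. In the β case, clipping $z^y/\gamma$ to $[0,1/k]$ gives a feasible vector. In the α case $K=\gamma$, and $z^y/\gamma$ is itself feasible because $n-1\ge s\ge k$. In both cases $x^y$ has the form required by Lemma 3.

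For $y\in\bar T$, we claim that the common value ξ of $x^y$ on T is at least $1/(4K)$, and hence at least $W/n$. Lemma 4(b) gives $\sigma_y\ge s/K$, so the cap is at least $1/K$ in both versions. Suppose that $\xi<1/(4K)$. The derivative $z^y_j-\gamma x^y_j$ then exceeds 1 on T and is at most 1 on $\bar T$. Moving mass from $\bar T$ to T would increase the objective, so $x^y$ vanishes on $\bar T$. Then $\sigma_y=n\xi<s/K$, a contradiction.

Lemma 3 therefore applies for all $\theta\le\min\{K-s,s\}/(32s)$. Its modified vectors have entries in $[0,1/K]$ and sum in $[s/K,1]$, so they are feasible. The derivative $z^y_j-\gamma x^y_j$ vanishes at the modified entries, so $\mathrm{gap}_y=\gamma(W_y-W)^2/(2N)$. Lemma 2 gives
$$\delta_L\le\frac{128\,\gamma rs\,\theta^2}{K^2m},\qquad\text{while}\qquad\varepsilon_s\ge\frac{r\theta}{2s}.$$
Take the largest admissible θ for which the first bound is at most δ. Since $r\ge sd/(2K)$ and $\min\{K-s,s\}\ge s(K-s)/K$, we obtain
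$$\omega_s(\delta)\ge\min\{\varphi/128,\,V/32\}.\tag{8}$$
For $K=s$, (8) is trivial.

**Lower bound, first term.** If $K>2s$, then $\varphi\ge1/4$ and $V\ge u$. Hence $\Omega\le5\min\{\varphi,V\}$, and (8) finishes the proof.

Let $K\le2s$. Take the flat example with $n=4s$, $\theta\le1/4$, and score $-1$ outside T. Since $k,\gamma\le n-1$, for $y\in T$ the vector $x^y$ is the uniform distribution on $T\setminus\{y\}$. On that set put
$$\tilde x^y_j=\frac1{n-1}+\frac\theta{n-2}\Big(v_j+\frac{v_y}{n-1}\Big),$$
and put $\tilde x^y_j=0$ elsewhere. The entries sum to 1. They lie between 0 and $(1+2\theta)/(n-1)\le1/(2s)\le1/k$, so $\tilde x^y$ is feasible.

The family is balanced. Indeed, for $j\in T$, using $\langle p,v\rangle=\theta$ and $v_j^2=1$,
$$\sum_{y\ne j}p_y\tilde x^y_j=(1-p_j)\Big(\frac1{n-1}+\frac{\theta v_j}{n-2}\Big)+\frac{\theta(\theta-p_jv_j)}{(n-1)(n-2)}=p_j.$$
Since $z^y-\gamma x^y$ is constant on $T\setminus\{y\}$,
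$$\mathrm{gap}_y=\frac\gamma2\|\tilde x^y-x^y\|^2=\frac{\gamma\theta^2n}{2(n-1)(n-2)}\le\frac{\gamma\theta^2}{3s}.$$
As $\varepsilon_s=\theta/2$, we get $\omega_s(\delta)\ge\min\{1,u\}/8$. With (8), this gives $\Omega\le136\,\omega_s$. □

### B.5 Proof of Proposition 4

For a set U of $k-1$ labels, let q be the softmax of g on the complement $\bar U$, and put $R_U(p,g)=-\sum_{y\notin U}p_y\log q_y$. If U is a top-$(k-1)$ set of g, then $R\ge R_U$. Sending the scores on U to $+\infty$ makes R converge to $R_U$. Hence
$$\inf_gR=\min_U\inf_gR_U,\qquad\inf_gR_U=-\sum_{y\notin U}p_y\log\frac{p_y}{p(\bar U)}.\tag{9}$$

**Upper bound.** Choose a top-$(k-1)$ set $U\subset S$. Let $\varepsilon_1$ be the contribution to ε of the pairs with $i'\in U$. Let $A_2$, $B_2$ and $\varepsilon_2$ refer to the other pairs.

In each pair of the first kind, exchange the two scores and replace i′ by i in U. Each $i\in A$ has $q_i\le1/2$, because $S\setminus U$ is nonempty. So this lowers $R_U$ by at least $\varepsilon_1\log2\ge\varepsilon_1/2$.

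For the new U and q, put $\hat q=p(\bar U)\,q$. The excess of $R_U$ over its infimum is
$$\sum_{y\notin U}\big(p_y\log(p_y/\hat q_y)-p_y+\hat q_y\big),$$
a sum of nonnegative terms. Keep only the terms in $A_2$ and $B_2$, and merge each group by the log-sum inequality. We have $\hat q(A_2)\le\hat q(B_2)$ and $p(A_2)\ge p(B_2)$. Under this constraint the result is smallest at $\hat q(A_2)=\hat q(B_2)=P/2$, where $P=p(A_2\cup B_2)$. The excess is thus at least $P\psi(\varepsilon_2/P)\ge\varepsilon_2^2/(2P)$, read as 0 if $P=0$.

Since $|B_2|\le\ell$, we have $p(S^*)\ge s\,p(B_2)/\ell$. Hence $p(B_2)\le b:=\ell/(s+\ell)$ and $P\le\varepsilon_2+2b$. By the Cauchy–Schwarz inequality,
$$2\delta\ge\varepsilon_1+\frac{\varepsilon_2^2}{\varepsilon_2+2b}\ge\frac{\varepsilon^2}{\varepsilon+2b}.$$
This gives $\varepsilon\le2\sqrt{b\delta}+2\delta$.

**Sharpness.** Take disjoint sets U, A, B of sizes $k-1$, ℓ, ℓ. Give each label of $U\cup A$ probability $(1+\theta)/Z$ and each label of B probability $(1-\theta)/Z$, where Z normalizes. Let the scores be 0 on $A\cup B$, and let them tend to $+\infty$ on U and to $-\infty$ elsewhere.

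The last expression in (9) is symmetric and nondecreasing in the $p_y$, so this U attains the minimum. Therefore $\varepsilon_s=2\ell\theta/Z$ and $\delta_L\to2\ell\psi(\theta)/Z$. The latter is continuous in θ and tends to zero with it. Finally, $\varepsilon_s^2/\delta_L\to4\ell/(s+\ell)$ as $\theta\to0$. □
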